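# Walk-Summable Gaussian Networks as Averages of Dominating Trees, up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting observations by *local compilation* requires a tree-shaped dependency structure. We show that for *walk-summable* Gaussian networks of any topology, this requirement can be met at a polylogarithmic loss. Given such a network with $n$ variables and covariance $\Sigma$, we construct in polynomial time $O(n\log n)$ tree-shaped Gaussian *Bayesian networks* (BNs) with scalar hidden nodes. In the positive semidefinite order, each tree has covariance at least $\Sigma$, and their average covariance is at most $O(\log^3 n)\,\Sigma$. Both inequalities persist after any linear Gaussian measurements. A loss of $\Omega(\log n)$ is unavoidable, and for general Gaussian networks the loss is unbounded.

As an application, we obtain an $O(\log^3 n)$-approximation for selecting noisy single-variable tests in a walk-summable network, without exceeding the budget. The objective is a nonnegative weighted sum of the posterior variances of the variables and of any fixed number of linear hypotheses.

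## 1 Introduction

A monitoring system usually has more tests available than it can afford, and their usefulness depends on how the underlying quantities are correlated. In *observation subset selection* (OSS), the system commits to a set of tests within a budget, aiming to leave as little uncertainty as possible. Radovilsky and Shimony [16] approximated a Gaussian version of OSS by compiling performance profiles along a tree. Their method uses the fact that a subtree interacts with the rest of the network through one scalar variable. They left more general topologies as a direction for future research.

One way to proceed is to enlarge the interface between subproblems. This leads to bounded treewidth [12], and already excludes a planar grid. We keep the scalar interface and replace the network by a tree. The replacement should be conservative, so that tests which look adequate on the tree are adequate in the real network. It should also not be too pessimistic about the best tests, although these are unknown when the tree is built.

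We prove that a random tree meets both demands for every walk-summable network (Section 3). The distribution depends only on the prior, and its expected loss is $O(\log^3 n)$, independently of degrees, treewidth and condition number. We then reduce OSS with a loss linear in the posterior covariance to the same problem on trees (Section 4.1), and give a compilation scheme for a class of such losses (Section 4.2). For the worst-variance criterion of [16], our guarantee concerns a randomized selection and bounds the expected variance of each hypothesis.

## 2 Background

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be a centered Gaussian vector with positive definite precision matrix $J$ and covariance $\Sigma=J^{-1}$. We write $A\preceq B$ when $B-A$ is positive semidefinite (PSD). Inputs are rational, and running times are measured in their bit length.

Let $\bar J$ have the diagonal of $J$ and off-diagonal entries $-|J_{uv}|$. The network is *walk-summable* if $\bar J$ is positive definite [13]. This class contains all trees. It also contains, on arbitrary graphs, all diagonally dominant models and all attractive models ($J_{uv}\le0$ for $u\neq v$), including Gaussian free fields.

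A *tree model* $T$ for $X$ is an out-tree BN of scalar variables that include $X_1,\dots,X_n$. Its other variables are hidden. The root is a centered Gaussian, and each other variable is a multiple, possibly zero, of its parent plus independent centered Gaussian noise. The root and all noise terms have positive variance. We write $\Sigma_T$ for the covariance of $X$ in this model.

Tree models are a standard approximation to random fields in signal processing, where exact representations generally require high-dimensional nodes [17]. For OSS, Mahalanabis and Štefankovič [12] gave approximation schemes for the average variance at bounded treewidth. On arbitrary graphs, greedy selection in Gaussian free fields has been analyzed through diminishing returns [10, 12]. That property can fail for signed diagonally dominant models [5].

The closest structural results concern distances, flows and preconditioning. Random dominating trees approximate every finite metric [2, 7]. Applied to variances, this controls only the differences $X_u-X_v$, which does not suffice for conditioning. Räcke's trees [14] approximate congestion. Englert and Räcke [6] bound the $\ell_p$ load of a routing averaged over trees, without providing individually dominating covariances. Support-tree preconditioners [11] compare quadratic forms, but their worst-case loss is polynomial. Preconditioning in expectation [4] controls an expected inverse, using trees together with additional edges.

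Our construction borrows several techniques. These are counting boundary edges in the weight of a cluster [8, 14], improving a cut by a flow computation [9], and letting thresholds depend on cluster sizes [15]. We pass from one tree to a distribution as in [3], using matrix multiplicative weights [1]. The new step is to derive edge lengths and capacities from a given weight matrix, so that one cut hierarchy yields both of the required quadratic inequalities.

## 3 Tree Approximation of a Gaussian Network

This section defines the approximation, establishes its limits, and then constructs it.

**Definition 3.1** (Tree approximation). *Tree models $T_1,\dots,T_K$ approximate $\Sigma$ with distortion $\alpha$ if*
$$\Sigma\preceq\Sigma_{T_k}\ \text{ for every }k,\qquad \frac1K\sum_{k=1}^K\Sigma_{T_k}\preceq\alpha\Sigma. \tag{1}$$

### 3.1 Lower bounds

**Theorem 1** (Limits of tree approximation).

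*(a) Let $J=\Delta+q^{-2}I$, where $\Delta$ is the Laplacian of the $q\times q$ grid and $n=q^2$. Every tree approximation of this walk-summable network has distortion $\Omega(\log n)$.*

*(b) For every $\alpha$, some Gaussian BN on three variables has no tree approximation with distortion $\alpha$.*

*Proof.* (a) The eigenvalues of $\Delta$ are $\lambda_i+\lambda_j$ for $0\le i,j<q$, where $\lambda_i=4\sin^2(\pi i/2q)\ge4i^2/q^2$. Hence $\operatorname{tr}\Sigma=O(q^2\log q)$. We show that $\Sigma\preceq\Sigma_T$ forces $\operatorname{tr}\Sigma_T=\Omega(q^2\log^2q)$.

Delete the arcs of $T$ with zero coefficient. After rescaling, $X_u$ is a number $d_u\neq0$ times the sum of independent noises on the path from the root of its component to $u$. Let $r_s$ be the noise variance at node $s$. Let $A_s$ be the set of grid points whose path contains $s$, and put $N_s^2=\sum_{u\in A_s}d_u^2$. Then $\operatorname{tr}\Sigma_T=\sum_s r_sN_s^2$.

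By the minimum-norm formula, every vector $x$ has a representation
$$x_u=d_u\sum_{s:\,u\in A_s}\delta_s,\qquad \sum_s\delta_s^2/r_s=x^\top\Sigma_T^{-1}x\le x^\top Jx.$$
Apply this to the three coordinates of $\xi(u)=(u_1,u_2,q)$, for $u\in\{1,\dots,q\}^2$. We obtain vectors $\delta_s\in\mathbb R^3$ with $\sum_s|\delta_s|^2/r_s\le5q^2$.

For each $u$, move a point $y$ from the origin through the successive increments $\delta_s$ on the path to $u$. The function $\ln(1+|d_uy-\xi(u)|)$ falls from at least $\ln q$ to zero. The segment belonging to $s$ is the same for all $u\in A_s$. Therefore
$$q^2\ln q\le\sum_s|\delta_s|\,\sup_y\sum_{u\in A_s}\frac{|d_u|}{1+t_u},\qquad t_u=|d_uy-\xi(u)|.$$

We claim that the inner sum is $O(N_s)$. Points with $t_u\ge q/2$ contribute at most $2N_s$, by Cauchy–Schwarz. Let $U$ be the set of remaining points, and assume it is nonempty. For $u\in U$ we have $q/2\le|d_u||y|\le5q/2$, so the numbers $|d_u|$ agree within a factor of 5. Moreover $y_3\ne0$, and
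$$|qy_i/y_3-u_i|\le4t_u\qquad(i=1,2).$$
So only $O((1+t)^2)$ points of $U$ have $t_u\le t$. It follows that $\sum_{u\in U}(1+t_u)^{-1}=O(\sqrt{|U|})$, which proves the claim.

Cauchy–Schwarz now gives $q^2\ln q=O(q\sqrt{\operatorname{tr}\Sigma_T})$, as required.

(b) Let $X_3=-X_1-X_2+\epsilon Z$, with $X_1,X_2,Z$ independent standard Gaussians. Suppose distortion $\alpha$ is attainable as $\epsilon\to0$. By averaging, for each $\epsilon\le1$ some dominating tree satisfies
$$\operatorname{tr}\Sigma_T+\epsilon^{-2}\operatorname{Var}_T(X_1+X_2+X_3)\le6\alpha.$$
A limit point of these covariances has rank two and annihilates $(1,1,1)$. It is thus the Gram matrix of the sides of a nondegenerate triangle. Its correlations are $-\cos a,-\cos b,-\cos c$, where $a,b,c$ are the angles.

In a tree, correlations multiply along paths. Hence the product of the three correlations is nonnegative, and each is at least the product of the other two in absolute value. These conditions pass to the limit. The first forces some angle, say $c$, to be at least $\pi/2$. But then $|\cos c|=\cos(a+b)<\cos a\cos b$, contradicting the second. ∎

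### 3.2 One tree for one weight matrix

**Theorem 2** (Quality of a single tree). *Given a walk-summable network and a nonzero PSD matrix $M$, one can construct in deterministic polynomial time a tree model $T$ with at most $2n$ nodes such that*
$$\Sigma\preceq\Sigma_T,\qquad \operatorname{tr}(M\Sigma_T)\le O(\log^3n)\operatorname{tr}(M\Sigma).$$

The proof occupies the rest of this subsection.

**Removing signs.** The matrix $\bar J$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and $d=\bar J^{-1}\mathbf 1$ is positive. The variables $X_u/d_u$ have a strictly diagonally dominant precision matrix. The theorem is invariant under rescaling, so we assume that $J$ itself is strictly diagonally dominant. We also normalize $\operatorname{tr}(M\Sigma)=1$.

We use the standard double cover, a weighted graph on $V=\{\pm1,\dots,\pm n\}$:

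- For $u<v$ with $J_{uv}\ne0$, put $\sigma=-\operatorname{sign}J_{uv}$. Add the edges $\{u,\sigma v\}$ and $\{-u,-\sigma v\}$, each of weight $|J_{uv}|$.
- For each $u$, add the edge $\{u,-u\}$, of weight $\frac12(J_{uu}-\sum_{v\ne u}|J_{uv}|)>0$.

There are at most $n^2$ edges, with weights denoted $w_e$. A vector $x\in\mathbb R^n$ corresponds to the odd function $f(\pm u)=\pm x_u$. Its difference across an edge is a linear form $\nabla_ef=a_e^\top x$, and
$$\sum_ew_ea_ea_e^\top=2J. \tag{2}$$
Call $A\subseteq V$ *one-sided* if $A\cap(-A)=\emptyset$. For such a set, define $\chi_A\in\mathbb R^n$ by $\chi_A(u)=\mathbf 1[u\in A]-\mathbf 1[-u\in A]$.

**Lengths and capacities.** Write $\|x\|_M^2=x^\top Mx$. Let the *length* $\ell_e$ be the least number $2^i$, $i\in\mathbb Z$, with
$$w_e\ell_e^2\ge w_e\|\Sigma a_e\|_M^2+n^{-2}.$$
Define the *capacity* $c_e=w_e\ell_e$ and the *mass* $m_e=w_e\ell_e^2$. By (2), $\sum_ew_e\|\Sigma a_e\|_M^2=2$. Thus
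$$m_e\ge n^{-2},\qquad\sum_em_e\le12.$$

Equation (2) also gives $\chi_A=\frac12\sum_ew_e(a_e^\top\chi_A)\Sigma a_e$. Let $\partial A$ denote the edges leaving $A$. We have $|a_e^\top\chi_A|\le\mathbf 1[e\in\partial A]+\mathbf 1[e\in\partial(-A)]$. The triangle inequality and mirror symmetry yield
$$\|\chi_A\|_M\le\sum_{e\in\partial A}c_e. \tag{3}$$

**Scales and loads.** Put $L=1+\lfloor\log_22n\rfloor$. We process the powers of two $D$ in decreasing order, from the least one $D_0>64n^2\max_e\ell_e$ down to $\min_e\ell_e$. At scale $D$ define
$$\omega_e(D)=\min\{1,\,64n^2\ell_e/D\},\qquad \hat c_e=\omega_e(D)c_e.$$
The discount $\omega_e$ makes our bounds independent of the number of scales, because
$$\sum_{D\ge\ell_e}\omega_e(D)\le\log_2(64n^2)+3\le5L. \tag{4}$$

Every edge starts *live* and is eventually *killed*. A live edge has *load* $\omega_em_e/D$. A killed edge permanently has load $\hat c_e$, evaluated at the scale at which it was killed. Let $\mu(u)>0$ be the total load of the edges at $u$. Write $\mu(A)=\sum_{u\in A}\mu(u)$, and $\mu(g)=\sum_u\mu(u)g(u)$ over the domain of a function $g$.

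**Clusters.** Each scale produces a mirror-symmetric partition of $V$ into *clusters*, refining the preceding partition. At most one part equals its mirror image and is called *central*. All other parts are one-sided. The intermediate parts arising during refinement are called *pieces*. Every live edge lies within a piece.

For a piece $A$ inside a cluster $P$ of the preceding partition, set
$$j(A)=1+\left\lfloor\log_2\frac{|P|}{|A|}\right\rfloor\le L,\qquad \phi_j=\frac1{16\lceil\sqrt{jL}\rceil}.$$
These thresholds satisfy
$$\sum_{j=1}^L\phi_j\le\frac18,\qquad\phi_j^{-2}\le2^{10}jL. \tag{5}$$

**Definition 3.2** (Good piece). *Let $f_A$ be the $\mu$-weighted mean of $f$ on $A$. The piece $A$ is good if*
$$\sum_{u\in A}\mu(u)(f(u)-f_A)^2\le\frac{2D}{\phi_{j(A)}^2}\,Q_A(f),\qquad Q_A(f)=\sum_{\text{live }e\subseteq A}\omega_ew_e(\nabla_ef)^2. \tag{6}$$
*This is required for all $f$ if $A$ is one-sided, and for all odd $f$ if $A$ is central. In the latter case $f_A=0$.*

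---

**Algorithm 1**: method `Refine` for scale $D$

**Input**: the clusters of scale $2D$, or the single cluster $V$ if $D=D_0$.
**Output**: the clusters of scale $D$.

1. Kill each live edge with $\ell_e=D$, and update the loads of live edges. Call the resulting measure $\mu_D^0$. Take the input clusters as pieces.
2. **While** some piece $A$ is not good, find $S\subset A$ by Lemma 1. Separate $S$ from $A$ and $-S$ from $-A$. Kill the live edges that now join different pieces.
3. **Return** the nonempty pieces. Call the final measure $\mu_D$.

---

After step 1, live edges have $\ell_e<D$. Hence loads can only increase during step 2.

The following inequality connects cuts with quadratic forms. For a function $h$ on a piece and weights $t_e\ge0$, with sums over its live edges,
$$\sum_et_e\hat c_e|\nabla_e(h^2)|\le\sqrt{2D\,\mu(h^2)}\ \sqrt{\sum_et_e^2\omega_ew_e(\nabla_eh)^2}. \tag{7}$$
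Indeed, for $e=uv$ we have $\hat c_e=\sqrt{\omega_em_e}\sqrt{\omega_ew_e}$ and $|\nabla_e(h^2)|\le|\nabla_eh|\sqrt{2h(u)^2+2h(v)^2}$. Cauchy–Schwarz and the definition of load give (7).

**Lemma 1** (Splitting a piece). *If $A$ is not good, one can find in polynomial time a nonempty one-sided $S\subset A$ with $|S|\le|A|/2$ such that, for every $g\ge0$ on $A$,*
$$\sum_{\substack{\text{live }e=uv\\u\in S,\ v\notin S}}\hat c_e\,(g(u)+g(v))\le\sum_{u\in S}\Big(2\phi_{j(A)}\mu(u)g(u)+\sum_{\text{live }e\ni u}\hat c_e|\nabla_eg|\Big). \tag{8}$$

*Proof.* Write $\phi=\phi_{j(A)}$, and let $\hat c(U,U')$ be the sum of $\hat c_e$ over live edges between $U$ and $U'$. Condition (6) says that a rational quadratic form is PSD. Symmetric Gaussian elimination tests this and returns a violating $f$.

Subtract a $\mu$-median from $f$, using zero in the central case. This leaves $Q_A(f)$ unchanged, and $\mu(f^2)$ is at least the left side of (6). Since $Q_A(f_+)+Q_A(f_-)\le Q_A(f)$, one of $h=f_+$ and $h=f_-$ satisfies $\mu(h^2)>2D\phi^{-2}Q_A(h)$. By (7),
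$$\sum_e\hat c_e|\nabla_e(h^2)|<\phi\,\mu(h^2).$$
Integrating over thresholds, some level set $S_0=\{h^2>t\}$, $t\ge0$, satisfies $\hat c(S_0,A\setminus S_0)<\phi\mu(S_0)$.

If $A$ is central, $S_0$ is one-sided and so has at most $|A|/2$ elements. Otherwise, the choice of median gives $\mu(S_0)\le\mu(A)/2$. Then $A\setminus S_0$ satisfies the same cut inequality, and we let $S_0$ be the side with fewer elements.

Choose $S\subseteq S_0$ minimizing $\hat c(S,A\setminus S)-\phi\mu(S)$, by a minimum cut computation. The minimum is negative, so $S\ne\emptyset$. Comparing $S$ with $S\setminus U$ gives, for all $U\subseteq S$,
$$\hat c(U,A\setminus S)\le\phi\mu(U)+\hat c(U,S\setminus U).$$
Integrate over $U=\{u\in S:g(u)>t\}$ to obtain
$$\sum_{\substack{\text{live }e=uv\\u\in S,\ v\notin S}}\hat c_e\,g(u)\le\phi\sum_{u\in S}\mu(u)g(u)+\sum_{\text{live }e\subseteq S}\hat c_e|\nabla_eg|.$$
Inequality (8) follows from $g(u)+g(v)\le2g(u)+|\nabla_eg|$. ∎

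Each split increases the number of pieces, and there are polynomially many scales. The construction therefore takes polynomial time.

Let $j_u(D)$ be the index $j(A)$ of the final cluster containing $u$ at scale $D$.

**Lemma 2** (Load created by refinement). *For an input cluster $P$ at scale $D$ and any $g\ge0$ on $P$,*
$$\mu_D(g)\le\frac43\Big(\mu_D^0(g)+\sum_{e=uv}(j_u(D)+j_v(D))\,\hat c_e|\nabla_eg|\Big), \tag{9}$$
*where the sum is over the edges in $P$ that are live after step 1.*

*Proof.* The increase of $\mu(g)$ caused by separating $S$ is bounded by (8). By symmetry, (8) also holds for $-S$. When both sets leave the central piece, we add the two bounds.

Each time $u$ belongs to a separated set, the size of its piece at least halves, so its index strictly increases. This happens fewer than $j_u(D)$ times. By (5), the corresponding coefficients $2\phi_j$ sum to at most $1/4$. The current measure never exceeds $\mu_D$. Hence $\mu_D(g)-\mu_D^0(g)$ is at most $\mu_D(g)/4$ plus the sum in (9). ∎

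**Lemma 3** (Total load). *We have $\sum_DD\mu_D(V)\le480L$. Every killed edge has load exactly $c_e$. The only cluster at scale $D_0$ is $V$, and the clusters at the last scale are singletons.*

*Proof.* Put $z_D=D\mu_D(V)$, $z_{2D_0}=0$, and $s_D=\sum_{e:\,\ell_e\le D}\omega_e(D)m_e\le12$. Edges killed at earlier scales contribute at most $z_{2D}/2$ to $D\mu_D^0(V)$. The other edges contribute at most $2s_D$. Applying (9) with $g=1$ to all input clusters gives
$$z_D\le\tfrac23z_{2D}+\tfrac83s_D.$$
Thus $z_D\le96$. By (4), also $\sum_Dz_D\le8\sum_Ds_D\le480L$.

An edge killed while $\omega_e<1$ would have load $64n^2m_e/D\ge64/D$ at each endpoint, contradicting $z_D\le96$. At scale $D_0$ every $\omega_e<1$. Splitting $V$ would kill some edge $\{u,-u\}$, so no split occurs at that scale. At the last scale no edge is live, and (6) holds only for singletons. ∎

**The tree.** Regard clusters at different scales as distinct. For a one-sided cluster $A$ of scale $D$, with parent cluster $P$, put $r_A=D/\mu_D(A)$ and
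$$Z_A=Z_P+\xi_A,\qquad \xi_A\sim N(0,\,2^{19}L^2r_A).$$
Set $Z_P=0$ for central clusters and $\xi_{-A}=-\xi_A$. Noises of different mirror pairs are independent. Let $X_u$ be the variable of the last cluster $\{u\}$.

Keeping one representative of each mirror pair gives a forest with coefficients $\pm1$ and $n$ leaves. Marginalize the hidden nodes that have one child, and join the roots to a dummy root with zero coefficients. The result is a tree model with at most $2n$ nodes and covariance
$$\Sigma_T=2^{19}L^2\sum\nolimits'_Ar_A\chi_A\chi_A^\top, \tag{10}$$
where $\sum'$ runs over one representative of each pair.

*Proof of Theorem 2.* Every edge leaving a cluster has been killed. By (3) and Lemma 3, $\|\chi_A\|_M\le\mu_D(A)$. Hence
$$\operatorname{tr}(M\Sigma_T)\le2^{19}L^2\sum_DD\mu_D(V)=O(L^3).$$

It remains to prove domination. Fix $x\in\mathbb R^n$ and its odd extension $f$. For each cluster, let $f_A$ be its mean under the final measure of its own scale. For a one-sided cluster with parent $P$, put $\delta_A=f_A-f_P$. Central means vanish and the last clusters are singletons, so telescoping gives
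$$x=\sum\nolimits'_A\delta_A\chi_A.$$

Fix a cluster $P$ of scale $2D$ and let $g=(f-f_P)^2$ on $P$. By Jensen's inequality, its one-sided children satisfy $\sum_A\delta_A^2/r_A\le\mu_D(g)/D$.

Apply (9), and then (7) with $t_e=j_u(D)+j_v(D)\le2L$ and the measure $\mu_D^0$. Using $\sqrt{2Dab}\le a+Db/2$, we get
$$\sum_{A\text{ child of }P}\frac{\delta_A^2}{r_A}\le\frac43\Big(\frac{2\mu_D^0(g)}D+L\sum_et_e\,\omega_e(D)\,w_e(\nabla_ef)^2\Big), \tag{11}$$
with the same edge set as in (9).

Between the end of scale $2D$ and the end of step 1 at scale $D$, each load grows by a factor of at most four. Since $P$ was good at scale $2D$, (5) and (6) imply
$$\mu_D^0(g)/D\le2^{14}L\,j(P)\,Q_P(f), \tag{12}$$
where $j(P)$ and $Q_P$ refer to the end of scale $2D$.

Sum (11) over all parents and scales. An edge $e=uv$ occurring in $Q_P$ has $j(P)=j_u(2D)=j_v(2D)$. The total is therefore at most
$$2^{15}L\sum_e\kappa_ew_e(\nabla_ef)^2,\qquad \kappa_e=\sum_{D>\ell_e}\omega_e(D)\,(j_u(D)+j_v(D)).$$
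The ratios of successive cluster sizes telescope, so $\sum_D(j_u(D)-1)\le\log_22n\le L$. With (4), this gives $\kappa_e\le12L$. Using (2) and counting each mirror pair once,
$$\sum\nolimits'_A\delta_A^2/r_A\le2^{19}L^2\,x^\top Jx.$$
Cauchy–Schwarz and (10) now show that $(b^\top x)^2\le(b^\top\Sigma_Tb)(x^\top Jx)$ for all $b$ and $x$. Taking $x=\Sigma b$ proves $\Sigma\preceq\Sigma_T$. ∎

### 3.3 One list of trees for all weight matrices

The next lemma is a form of matrix multiplicative weights [1].

**Lemma 4** (Averaging). *Suppose a procedure, given any rational $d\times d$ PSD matrix $Y$ of trace one, returns a PSD matrix $S$ with $\operatorname{tr}(YS)\le a$, for a known $a>0$. Then $K=\lceil d\ln2d\rceil$ calls and polynomial additional time produce outputs whose average is at most $9aI$.*

*Proof.* Start with $R_0=0$ and let $Y_k=e^{R_k}/\operatorname{tr}e^{R_k}$. Call the procedure on a symmetric rational matrix of trace one within operator distance $1/(6d)$ of $(Y_k+I/d)/2$. This matrix dominates $(Y_k+I/d)/3$. The output $S_k$ therefore satisfies $\operatorname{tr}(Y_kS_k)\le3a$ and $S_k\preceq3adI$.

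Put $R_{k+1}=R_k+S_k/(3ad)$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. Also $e^B\preceq I+2B$ for $0\preceq B\preceq I$. Hence
$$\operatorname{tr}e^{R_{k+1}}\le(1+2/d)\operatorname{tr}e^{R_k}.$$
It follows that $\lambda_{\max}(R_K)\le\ln d+2K/d\le3K/d$, which gives the claim. All $R_k$ have norm $O(\log 2d)$, so the required approximations take polynomial time. ∎

**Theorem 3** (Tree approximation of walk-summable networks). *For every walk-summable network, one can construct in deterministic polynomial time a tree approximation with distortion $O(\log^3n)$. It consists of $O(n\log n)$ trees, each with at most $2n$ nodes.*

*Proof.* Rounding the square roots of the pivots in a symmetric factorization of $J$ gives a rational $U$ with $J\preceq U^\top U\preceq4J$. Given $Y$, apply Theorem 2 with $M=U^\top YU$ and return $S=U\Sigma_TU^\top$. Since $\operatorname{tr}(M\Sigma)\le4$, we have $\operatorname{tr}(YS)\le a$ for an explicit $a=O(\log^3n)$. By Lemma 4, the average tree covariance is at most $9a(U^\top U)^{-1}\preceq9a\Sigma$. ∎

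## 4 Observation Selection in Walk-Summable Networks

We use the following notation:

- $E$ is a set of tests, with outcome $H_EX+\nu_E$. The noise $\nu_E$ is centered Gaussian, independent of the network, with PSD covariance $N_E$.
- $\Sigma^E$ and $\Sigma_T^E$ are the posterior covariances of $X$ in the true network and in a tree model $T$.
- $W$ is a nonzero PSD matrix, and $\operatorname{tr}(W\Sigma^E)$ is the *loss* of $E$.

### 4.1 Reduction to trees

**Theorem 4** (Preservation under observation). *Let $T_1,\dots,T_K$ approximate $\Sigma$ with distortion $\alpha$.*

*(a) For every $E$, we have $\Sigma^E\preceq\Sigma^E_{T_k}$ for all $k$, and $\frac1K\sum_k\Sigma^E_{T_k}\preceq\alpha\Sigma^E$.*

*(b) The posterior mean computed in $T_k$ has error covariance at most $\Sigma^E_{T_k}$ under the true network.*

*(c) Fix any finite family of feasible test sets and any $W$. If $E_k$ is a $\rho$-approximate minimizer of the loss in $T_k$, then the best of $E_1,\dots,E_K$ is a $\rho\alpha$-approximate minimizer of the true loss.*

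*Proof.* For every $b$,
$$b^\top\Sigma^Eb=\min_y\left[(b-H_E^\top y)^\top\Sigma(b-H_E^\top y)+y^\top N_Ey\right]. \tag{13}$$
The bracket is the mean squared error of the linear estimator with coefficients $y$. The same formula holds in each tree. Substituting the minimizer for $T_k$ into the true bracket proves (b) and the first part of (a). Substituting the true minimizer into every tree's bracket, averaging, and using $\alpha\ge1$ proves the second part.

For (c), let $E^*$ be optimal. By (a), some $k$ satisfies
$$\operatorname{tr}(W\Sigma^{E_k})\le\operatorname{tr}(W\Sigma_{T_k}^{E_k})\le\rho\operatorname{tr}(W\Sigma_{T_k}^{E^*})\le\rho\alpha\operatorname{tr}(W\Sigma^{E^*}).\qquad∎$$

### 4.2 Local compilation with linear hypotheses

**Definition 4.1** (OSS with $p$ linear hypotheses). *Test $i$ measures one variable $X_{u(i)}$ with independent noise of precision $0<\theta_i<\infty$, and takes time $\tau_i\ge0$. Given a budget $B\ge0$, minimize*
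$$\sum_uv_u\operatorname{Var}(X_u\mid E)+\sum_{l=1}^p\operatorname{Var}(b_l^\top X\mid E)$$
*subject to $\sum_{i\in E}\tau_i\le B$. Here $v_u\ge0$, and the vectors $b_l$ may have arbitrary signs and supports.*

Linear hypotheses include regional averages and contrasts between regions. We follow the construct-and-purge scheme of [16], with profiles suited to this loss. The main point is that cancellations in $b_l^\top X$ do not make the profile tables large.

**Theorem 5** (Approximation quality on a tree). *For fixed $p$ and $0<\epsilon\le1$, this problem on a tree model has a $(1+\epsilon)$-approximation that respects the budget. Its running time is polynomial in the input length and $1/\epsilon$.*

*Proof.* Rescale so that all nonzero arc coefficients equal one. Attach the root, and every node with a zero coefficient, to a new root fixed at zero. Let $r_e$ denote the noise variance on an edge.

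We assemble the tree from *components*, each with a top node. An elementary component is a single test, or a single node carrying its coefficients $v_u,b_l(u)$ (zero for hidden nodes). Two components with the same top can be merged. A completed subtree is extended by the edge to its parent, which becomes its top. The number $t$ of these operations is linear in the input size.

*Profiles.* For a component with top $s$ and selected tests $E$, let
$$\mathcal E_E(h)=\sum_e\frac{(\nabla_eh)^2}{r_e}+\sum_{i\in E}\theta_ih(u(i))^2.$$
Let $h\ge0$ minimize this form subject to $h(s)=1$. Conditional on $X_s$ and the component's tests, the coefficient of $X_s$ in the mean of $X_u$ is $h(u)$. The conditional precision is $\mathcal E_E$ restricted to functions vanishing at $s$.

The profile of $E$ is $(\gamma,\beta,\eta,Z)$, where
$$\gamma=\mathcal E_E(h),\qquad\beta_l=\sum_ub_l(u)h(u),\qquad\eta=\sum_uv_uh(u)^2.$$
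The sums use only the coefficients carried by the component. The number $Z$ is the loss of these coefficients conditional on $X_s$ and $E$.

Fix a selection outside the component, with analogous quantities marked by $\circ$. The two sides are independent given $X_s$, whose posterior precision is $\gamma+\gamma^\circ$. By the law of total variance, the overall loss is
$$Z+Z^\circ+\frac{|\beta+\beta^\circ|^2+\eta+\eta^\circ}{\gamma+\gamma^\circ}. \tag{14}$$
When $s$ is the fixed root, the fraction is omitted.

*Purging.* Guess $\Gamma$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. The optimum lies between the positive losses of all tests and of no tests, so polynomially many powers of two suffice. Put $\zeta=c\epsilon/t$ for a sufficiently small absolute constant $c$.

After each operation, form all unions of retained selections from the constituent components, and discard those with $Z>2\Gamma$. Classify the rest as follows:

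- $\gamma$ and $\eta$ by geometric intervals of ratio $1+\zeta$, with zero treated separately;
- $Z$ by intervals of length $\zeta\Gamma$;
- $\beta$ by cubes of diameter between $\frac12\zeta\sqrt{\Gamma\hat\gamma}$ and $\zeta\sqrt{\Gamma\hat\gamma}$, where $\hat\gamma$ is the lower end of the interval containing $\gamma$.

Only the empty selection has $\gamma=0$. In each class, keep a selection of least total time.

Suppose a complete selection has loss at most $2\Gamma$. By (14), its part in a component is not discarded. Replacing that part by its representative raises the loss by $O(\zeta\Gamma)$ and does not increase the time. Start from an optimum and make these replacements in the order of the $t$ operations. The final table then contains a feasible selection of loss at most $\mathrm{OPT}+\epsilon\Gamma/2\le(1+\epsilon)\mathrm{OPT}$. We return the best feasible entry over all guesses.

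*Table size.* Profiles are computed by linear algebra and have polynomial bit length. Hence $\gamma,\eta,Z$ have polynomially many classes. To count cubes, consider selections $E,E'$ with minimizers $h,h'$, and let $h''$ be the minimizer for $E\cup E'$. The trial function $\min(h,h')$ shows that $\mathcal E_{E\cup E'}(h'')\le\gamma+\gamma'$. Orthogonality at the minimizer $h$ gives
$$\mathcal E_E(h''-h)=\mathcal E_E(h'')-\gamma\le\gamma'.$$
Since $h''-h$ vanishes at $s$, Cauchy–Schwarz gives $|\beta''-\beta|^2\le Z\gamma'$. By symmetry,
$$|\beta-\beta'|\le\sqrt{Z\gamma'}+\sqrt{Z'\gamma}.$$
Within one interval for $\gamma$, all undiscarded vectors $\beta$ thus lie in a set of diameter $O(\sqrt{\Gamma\hat\gamma})$. They occupy $O_p(\zeta^{-p})$ cubes. ∎

**Theorem 6** (Approximation quality on walk-summable networks). *Consider a walk-summable network with tests and budget as in Definition 4.1.*

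*(a) For fixed $p$, OSS with $p$ linear hypotheses has a deterministic polynomial-time $O(\log^3n)$-approximation that respects the budget.*

*(b) Given a nonempty set of hypothesis variables, let $v^*$ be the least worst posterior variance attainable within the budget. One can compute in polynomial time a distribution over feasible test sets under which each hypothesis has expected posterior variance $O(\log^3n)\,v^*$.*

*Proof.* For (a), apply Theorem 5 with $\epsilon=1$ to each tree of Theorem 3, and use Theorem 4(c).

For (b), apply Lemma 4 with coordinates indexed by the hypotheses. Given $Y$, run (a) with $p=0$ and weights $Y_{uu}$ on the hypotheses. Return the diagonal matrix $S$ of their resulting variances. The weights sum to one, so $\operatorname{tr}(YS)\le O(\log^3n)\,v^*$. To supply the bound $a$, start at the worst variance obtained with all tests, and double $a$ and restart whenever a call exceeds it. The uniform distribution on the final list of selections has the required property. ∎

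## 5 Summary

We showed that every walk-summable Gaussian network is approximated, with distortion $O(\log^3n)$, by a short list of dominating trees with scalar nodes. One list serves all linear measurements, all linear hypotheses and all constraints on the selection. For losses linear in the posterior covariance, any approximation algorithm for tree models therefore extends to arbitrary walk-summable topologies at a polylogarithmic cost.

The best possible distortion lies between $\Omega(\log n)$ and $O(\log^3n)$, and we have not closed this gap. The constants in our construction are large. Polynomial-time compilation for an unbounded number of linear hypotheses is also left open.
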